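\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Rate $\frac13$ Index Coding: The Exact Scalar Linear Threshold\\ for Random Problems with Many Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A scalar linear index code of rate $\frac1L$ gives each message a vector of length $L$ so that every demanded vector avoids the span of its interference. Feasibility is fully understood for $L=2$, while for $L=3$ the known necessary and sufficient conditions are far apart. We close this gap for random groupcast problems with $n$ messages and $T=n^{\alpha+o(1)}$ receivers, $\alpha>1$, in which each receiver demands a random message and lacks every other message independently with probability $\lambda/n$. Fix $L\ge3$, put $\rho=T\lambda^L/(L!\,n)$, and let $c_L$ be the $(L-1)$-orientability threshold of random $L$-uniform hypergraphs, so that $c_3=1.9764\ldots$. If $\rho$ exceeds $c_L$ by a fixed margin, then with high probability no field admits a scalar linear code of rate $\frac1L$. If $\rho$ is below $c_L$ by a fixed margin, then with high probability such a code exists, over a finite field of any prescribed characteristic, unless the problem has an acyclic subset of $L+1$ messages. For $\alpha<(L-1)^2$ this exception has vanishing probability. The underlying geometric result is that $c_Ln$ is the sharp threshold for the number of random $L$-subsets of $n$ vectors in $L$-space that can be made dependent without creating further dependences, other than trivially forced ones.
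\end{abstract}

\section{Introduction}
In index coding \cite{BiK,BBJK}, one broadcast has to serve many receivers, each of which wants a message and already holds some others. The messages that a receiver neither wants nor holds are its \textit{interference}. In a scalar linear code of rate $\frac1L$, each message is sent along a vector in $\F^L$, and the interference at each receiver must span a subspace that misses the demanded vector \cite{MCJ,Jaf}. Rate $\frac12$ has a simple combinatorial characterization \cite{BKL,MCJ,Jaf}. Rate $\frac13$ is NP-hard to decide over a fixed finite field \cite{Pee}. Krishnan and Lalitha \cite{PrL,LaP} obtained necessary conditions for rate $\frac13$ by stitching together message sets that have to be two dimensional. They also constructed codes when, after contraction, no message lies in three of their Xtype-2 sets and certain local conflicts are absent.

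A different test is used for MIMO interference channels. There one compares the number of variables with the number of equations in every subsystem \cite{YGJK}. This count is known to be sufficient in important cases \cite{RLL,BCT}, and the proofs rely on the channel matrices being generic. Index coding has no such coefficients. At rate $\frac13$, the messages are points of a projective plane, and a receiver with three interferers asks that three points be collinear. These equations always have useless solutions, such as putting all points on one line. The question is whether they have a nondegenerate solution, and counting does not settle it for an individual problem. The non-Pappus configuration, for example, has $18$ variables and $8$ equations, and exists over no field.

In this paper we show that the count does give the exact answer for typical problems with many receivers. Our model has $n$ messages and $T$ independent receivers. Each demands a uniformly random message and lacks each other message independently with probability $\lambda/n$. For fixed $L\ge3$, put $\rho=T\lambda^L/(L!\,n)$. The constants $c_3=1.9764\ldots$, $c_4=2.9993\ldots$, and so on are defined in (\ref{eq:cL}). All codes are scalar linear, and all the statements below hold with high probability.
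\begin{itemize}
\item \textit{Necessary condition:} If $T/n\to\infty$ and $\liminf\rho>c_L$, then rate $\frac1L$ is infeasible over every field (Theorem \ref{thm:nec}, Section \ref{sec:nec}).
\item \textit{Matching sufficient condition:} If $T=n^{\alpha+o(1)}$ with $\alpha>1$, and $\limsup\rho<c_L$, then rate $\frac1L$ is feasible if and only if there is no acyclic subset of $L+1$ messages. When $\alpha<(L-1)^2$, it is feasible (Theorem \ref{thm:suff}, Section \ref{sec:suff}). Thus for $1<\alpha<4$, rate $\frac13$ has a sharp threshold at $T\lambda^3=(11.858\ldots)\,n$.
\item \textit{Random configurations:} For $c<c_L$, one can make $cn$ random $L$-subsets of $n$ vectors dependent, with no other dependent $L$-sets except trivially forced ones. For $c>c_L$, a positive fraction of all $L$-sets becomes dependent (Theorems \ref{thm:collapse} and \ref{thm:real}).
\item \textit{Size of forbidden configurations:} For $L=3$, $1<\alpha<4$ and constant $\rho>c_3$, the problem is infeasible, and yet every infeasible restriction of it has $\Omega(n)$ messages (Corollary \ref{cor:large}).
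\end{itemize}

\textit{Related work:} The optimal scalar length of random unicast problems was determined up to constant factors in \cite{GRW,ABGMM}. Nelson \cite[Section 4]{Nel} proposed, for matroids of rank about $n/2$, that randomly chosen nonbases are representable up to the dimension count. Theorems \ref{thm:collapse} and \ref{thm:real} establish a fixed-rank counterpart, in which the count has to be applied to all subsets. The classical ways of realizing collinear triples stop well short of the threshold. Fixing one coordinate of each point generically and solving linearly for the other \cite{Whi} handles at most one triple per point. Placing points one at a time, each on at most two known lines, needs an empty $3$-core, and so fails beyond $c=1.55\ldots$ \cite{Mol}. Orientability thresholds also govern random XORSAT \cite{DuM} and planar rigidity \cite{KMT}, which are questions about the rank of a linear system.

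\textit{Method:} We first solve the equations over a field of large constant size. Such a solution has many unwanted dependences and is far from being a code. We show that it can be chosen to be a smooth point of the solution variety, and that deforming it removes all unwanted dependences at once. The second moment method over balanced assignments \cite{AcN}, planting \cite{AcC}, stresses of incidence configurations \cite{BLS}, and zero-pattern bounds \cite{RBG,Nel} are existing tools. The main new estimates are Lemmas \ref{lem:edge} and \ref{lem:stress}, which make them work all the way to $c_L$.

\textit{Notations:} We write $[n]=\{1,\ldots,n\}$, and $sp(\cdot)$ for the span. Throughout, $L\ge3$ is fixed and $d=L-1$. An event holds \textit{with high probability} (whp) if its probability tends to $1$ as $n\to\infty$. Logarithms are natural unless a base is shown. Means and $2$-norms of functions on a finite set are taken with respect to the uniform probability measure.

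\section{Review of Index Coding and the Random Model}
A groupcast problem has messages $[n]$ and a list of receivers. A \textit{receiver} is a pair $(v,I)$ with $I\subseteq[n]\setminus\{v\}$. It demands $v$, has interfering set $I$, and knows all other messages. The problem is \textit{rate $\frac1L$ feasible over $\F$} if there are $V_1,\ldots,V_n\in\F^L$ such that
\[
V_v\notin sp(V_u:u\in I)\qquad\text{for every receiver }(v,I).
\]
This is exactly the condition for decoding from the broadcast $\sum_vV_vW_v$, where $W_v\in\F$ is the value of message $v$ \cite{PrL}. We call a set of messages dependent if its vectors are linearly dependent. The \textit{restriction} to $S\subseteq[n]$ has the receivers $(v,I\cap S)$ with $v\in S$.

\begin{definition}[Acyclic subset]
Messages $v_1,\ldots,v_k$ form an \textit{acyclic subset} if for each $i$ there is a receiver $(v_i,I)$ with $I\supseteq\{v_1,\ldots,v_{i-1}\}$.
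\end{definition}
Such messages need independent vectors. Hence an acyclic subset of size $L+1$ rules out rate $\frac1L$ \cite{BBJK}.

\begin{definition}[Random groupcast problem]
The problem ${\mathbb I}(n,T,\lambda)$ has $T$ independent receivers $(v,I)$. The demand $v$ is uniform in $[n]$, and each other message belongs to $I$ independently with probability $\lambda/n$. Its \textit{load} is $\rho=T\lambda^L/(L!\,n)$.
\end{definition}

\section{Prior Results and Standard Consequences}
Let $G(n,m)$ be the hypergraph on $[n]$ whose $m$ edges are independent uniform $L$-sets. Write $\nu(S)$ for the number of edges contained in $S$. Let $Q(\xi,j)$ be the probability that a Poisson variable of mean $\xi$ is at least $j$, and define
\begin{equation}\label{eq:cL}
c_L=\frac{\xi}{L\,Q(\xi,d)^{d}},\qquad\text{where $\xi>0$ solves}\quad\frac{\xi\,Q(\xi,d)}{Q(\xi,d+1)}=Ld .
\end{equation}

\begin{theorem}[\cite{FKP,Lel}]\label{thm:orient}
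If $c<c_L$, then whp $G(n,\lfloor cn\rfloor)$ satisfies $\nu(S)\le d|S|$ for all $S$. If $c>c_L$, then whp it does not.
\end{theorem}
The cited papers state this in terms of assigning each edge to one of its vertices, with at most $d$ edges per vertex. This is equivalent by Hall's theorem. Note that $c_L\le d$.

The number of \textit{repeats} of a family of sets is the sum of their sizes minus the size of their union.

\begin{lemma}\label{lem:sparse}
Suppose that at most $Cn$ random edges, of prescribed sizes between $L$ and $k$, are listed vertex by vertex. Suppose that each entry, given the earlier ones, equals any given vertex with probability at most $C/n$. Then there is $\delta=\delta(C,k)>0$ such that whp every family of $j\le\delta n$ edges has at most $(1+\frac1{4L})j$ repeats, and $\nu(S)\le|S|$ whenever $|S|\le\delta n$.
\end{lemma}
\begin{IEEEproof}
For $j\le n/(Ck)$, the expected number of violating families of $j$ edges is at most
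\[
(3Cn/j)^j\,2^{kj}\,(Ckj/n)^{(1+\frac1{4L})j}=\big(C'(j/n)^{\frac1{4L}}\big)^j .
\]
The sum over $j\le2\delta n$ is $o(1)$ for small $\delta$. If $\nu(S)>|S|$, then $j=|S|+1$ edges inside $S$ have more than $2j$ repeats.
\end{IEEEproof}

Let $\cE_\eps$ be the property that $\nu(S)\le(d-\eps)|S|$ for all $S$. Applying it to the sets $\{v:\sigma_v>s\}$ and integrating over $s\ge0$, we see that $\cE_\eps$ implies
\begin{equation}\label{eq:hall}
\sum_e\min_{v\in e}\sigma_v\le(d-\eps)\sum_v\sigma_v\qquad\text{for all }\sigma_1,\ldots,\sigma_n\ge0 .
\end{equation}

\begin{lemma}\label{lem:slack}
For $c\ne c_L$ there is $\eps\in(0,\frac12)$ such that the following holds whp in $G(n,\lfloor cn\rfloor)$. If $c<c_L$, then $\cE_{2\eps}$ holds. If $c>c_L$, then some $S$ has $\nu(S)\ge d|S|+\eps n$.
\end{lemma}
\begin{IEEEproof}
Take $c'$ strictly between $c$ and $c_L$. By Lemma \ref{lem:sparse}, whp all sets with $\nu(S)>|S|$ have size at least $\delta n$. Among $|c-c'|n+O(1)$ fresh edges, a given set of this size whp contains at least $2\eps n$, if $\eps$ is small. For $c<c_L$, a set violating $\cE_{2\eps}$ would therefore contradict Theorem \ref{thm:orient} at density $c'$. For $c>c_L$, apply the observation to a set with $\nu(S)>d|S|$ at density $c'$.
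\end{IEEEproof}

The next lemma is a variant of Nelson's extension \cite{Nel} of a bound from \cite{RBG}. The \textit{pattern} of a list of polynomials at a point is the set of indices of those that do not vanish there.

\begin{lemma}\label{lem:zero}
Consider $W$ integer polynomials in $k$ variables, each of degree at most $L$ and with absolute values of coefficients summing to at most $L!$. Over all fields together, they have at most $\binom{LW+k}{k}(1+W\log_2L!)$ patterns.
\end{lemma}
\begin{IEEEproof}
List the patterns $J$ in order of decreasing size, and let $g_J$ be the product of the polynomials indexed by $J$. At a point with pattern $J$, all earlier products vanish and $g_J$ does not. So the lattices generated by the initial segments of this list increase strictly. They lie in ${\mathbb Z}^{s}$, where $s=\binom{LW+k}k$. At most $s$ steps raise the rank, and each of these multiplies the covolume by at most $(L!)^W$. Every other step at least halves the covolume, which is always at least $1$.
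\end{IEEEproof}

We also use the $\eps$-net theorem \cite{HaW}. For each $\eta>0$ there is $C_\eta$ with the following property. If a family of events has VC dimension at most $s$, then with probability at least $1-2^{-s}$, a set of $C_\eta s$ independent samples meets every event of the family that has probability at least $\eta$.

\section{A Necessary Condition for Rate $\frac1L$ Feasibility}\label{sec:nec}
We first show that above the threshold all solutions of the alignment equations are degenerate.

\begin{theorem}\label{thm:collapse}
For $c>c_L$ there is $\eta>0$ such that the following holds whp. For every field $\F$ and all $V_1,\ldots,V_n\in\F^L$ that make every edge of $G(n,\lfloor cn\rfloor)$ dependent, at least a fraction $\eta$ of all $L$-sets are dependent.
\end{theorem}
\begin{IEEEproof}
Let $m=\lfloor cn\rfloor$, take $\eps$ from Lemma \ref{lem:slack}, and put $\eta=1/M$ for a large integer $M$. Generate an $m\times M$ array of independent uniform $L$-sets, and form $G=G(n,m)$ by choosing one entry uniformly from each row.

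Suppose that $G$ has a set $S$ as in Lemma \ref{lem:slack} and violates the theorem. Fix violating vectors as a function of $G$. The unchosen entries are independent of $G$, so with probability at least $\frac12$ at most $2m$ of them are dependent. It therefore suffices to show that the following event has probability $o(1)$: for some $S$ and some vectors indexed by $S$, the set $\mathcal D$ of array entries that lie in $S$ and are dependent has size at most $3m$, and contains at least $r=\lceil d|S|+\eps n\rceil$ chosen entries.

Fix the array and $S$. Each vector is zero or can be scaled to have a coordinate equal to $1$. This gives at most $(L+1)^n$ cases, each with $k\le d|S|$ variables and at most $Mm$ determinants. We have
\[
\binom{LMm+k}{k}\le M^k\frac{(Lm+k)^k}{k!}\le M^k\exp(Lm+k).
\]
By Lemma \ref{lem:zero}, there are at most $C^nM^{d|S|+1}$ possibilities for $\mathcal D$, with $C$ independent of $M$. A given $\mathcal D$ of size at most $3m$ contains $r$ chosen entries with probability at most $2^{3m}M^{-r}$. Summing over $\mathcal D$ and $S$ gives $(2C)^n8^mM^{1-\eps n}$, which tends to $0$ if $M$ is large.
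\end{IEEEproof}

\begin{theorem}\label{thm:nec}
If $T/n\to\infty$ and $\liminf\rho>c_L$, then whp ${\mathbb I}(n,T,\lambda)$ is rate $\frac1L$ infeasible over every field.
\end{theorem}
\begin{IEEEproof}
Lowering $\lambda$ only removes interference, so we may assume that $\rho$ is a constant larger than $c_L$. Then $\lambda\to0$. For $0\le j\le L$, whp there are $(1+o(1))T\lambda^j/j!$ receivers with exactly $j$ interferers. This number is $(\rho+o(1))n$ for $j=L$, and its ratio to $n$ tends to infinity for $j\le d$.

In any code, all interfering sets of size $L$ are dependent. By Theorem \ref{thm:collapse}, so is a fraction $\eta$ of all $L$-sets. In an ordered dependent set, some vector lies in the span of its predecessors. Hence, for some $j\le d$, the set
\[
\{(v,I):\ |I|=j,\ v\notin I,\ V_v\in sp(V_u:u\in I)\}
\]
contains a fraction at least $\eta/L$ of all possible receivers with $j$ interferers.

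Membership in this set is determined by the vanishing of $O(1)$ minors in the $Ln$ coordinates of the vectors. If the family of all such sets shatters $W$ receivers, Lemma \ref{lem:zero} gives $2^W\le\binom{O(W)+Ln}{Ln}O(W)$. So the VC dimension is $O(n)$. By the $\eps$-net theorem, whp every such set of density at least $\eta/L$ contains an actual receiver. That receiver cannot decode.
\end{IEEEproof}

\section{A Sufficient Condition for Rate $\frac1L$ Feasibility}\label{sec:suff}
\subsection{Realizing the interfering sets}
Fix $c>0$, $k\ge L$ and $\gamma\in(0,1)$. Let $\Gamma$ be a hypergraph on $[n]$ whose edges are independent uniform subsets of prescribed sizes. At most $cn$ of them have size $L$ and are called \textit{ordinary}. The others are called \textit{large}. There are at most $n^{1-\gamma}$ large edges, with sizes between $L+1$ and $k$.

\begin{definition}[Blocks]
The \textit{blocks} of $\Gamma$ are its edges, with one exception. When $L=3$, two ordinary edges with two common vertices are replaced by their union, which we call a \textit{merged block}.
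\end{definition}
Merging is the stitching step of \cite{PrL,LaP}: two lines through the same two distinct points coincide.

\begin{lemma}\label{lem:blocks}
Whp $\Gamma$ satisfies the conclusion of Lemma \ref{lem:sparse} and the following.
\begin{enumerate}[(a)]
\item No family of $j\le3$ edges with at least $j$ repeats contains a large edge.
\item The large edges form a hyperforest whose components have at most $1/\gamma$ edges.
\item Distinct blocks have fewer than $d$ common vertices.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
A given bounded family of edges has at least $R$ repeats with probability $O(n^{-R})$. So the expected number of families violating (a) is $O(n^{-\gamma})$. The expected number of connected families of $j$ large edges is $O(n^{1-\gamma j})$, and it is $O(n^{-\gamma j})$ for those containing a cycle. This gives (b).

By Lemma \ref{lem:sparse}, any $j\le4$ edges have at most $j$ repeats. Thus two edges share at most two vertices, which proves (c) for $L\ge4$. For $L=3$, two edges sharing two vertices are ordinary by (a), and so they are merged. A merged block sharing two vertices with another edge or merged block would give three edges with four repeats, or four edges with six.
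\end{IEEEproof}

\begin{theorem}\label{thm:real}
Let $c<c_L$ and let $p$ be a prime. Whp there are a finite field $\F$ of characteristic $p$ and vectors $V_1,\ldots,V_n\in\F^L$ such that any $d$ of them are independent, and an $L$-set is dependent if and only if it lies in a block of $\Gamma$. The same holds with $\F=\mathbb C$.
\end{theorem}
Before proving Theorem \ref{thm:real}, we give its consequences for index coding.

\begin{theorem}\label{thm:suff}
Let $T=n^{\alpha+o(1)}$ with $\alpha>1$, let $\limsup\rho<c_L$, and let $p$ be a prime. Whp, either ${\mathbb I}(n,T,\lambda)$ has an acyclic subset of size $L+1$, or it is rate $\frac1L$ feasible over a finite field of characteristic $p$ and over $\mathbb C$. If $\alpha<(L-1)^2$, then whp the second alternative holds.
\end{theorem}
\begin{IEEEproof}
We have $\lambda=O((n/T)^{1/L})$, so $\lambda\le n^{-2\gamma}$ for some $\gamma\in(0,1)$ and all large $n$. Take $c$ with $\limsup\rho<c<c_L$. Whp at most $cn$ receivers have $L$ interferers, at most $n^{1-\gamma}$ have more, and none has more than a suitable constant $k$. Given their sizes, the interfering sets of size at least $L$ form a hypergraph $\Gamma$ as above. Take the vectors from Theorem \ref{thm:real}.

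Call a receiver $(v,I)$ \textit{trapped} if $|I|\ge d$ and $I\cup\{v\}$ lies in a block. Every other receiver decodes. This is immediate if $|I|\le d$. If $|I|\ge L$, then $I$ has the same span as any $d$-subset $I'$ of it, and by Lemma \ref{lem:blocks}(c) the only block containing $I'$ is the one containing $I$.

A receiver with $|I|\ge L$ can be trapped only if $I$ lies in a merged block and $v$ is the fourth vertex. With $m$ ordinary edges, the expected number of merged blocks is $O(m^2/n^2)=O(1)$. So whp no such receiver exists. For receivers with $|I|=d$, the set $I\cup\{v\}$ is uniform and independent of $\Gamma$. Only $O(n)$ of the $L$-sets lie in blocks, so the expected number of trapped receivers of this kind is
\[
O(T\lambda^dn^{-d})\le n^{(\alpha-d^2)/L+o(1)} .
\]
This proves the last assertion. It also proves the first one when $T\lambda^d\le n^d/\log n$.

Suppose now that $T\lambda^d>n^d/\log n$. For each $j<d$, whp at least $n^{d+\gamma}$ receivers have $j$ interferers, and so all of the at most $n^d$ possible ones occur. If some receiver with $|I|=d$ is trapped, consider the first one. Its set $I\cup\{v\}$ is uniform among the $L$-sets lying in blocks. Each merged block contributes two such sets that are not edges, so $I\cup\{v\}$ lies in an edge $e$ except with probability $O(m/n^2)+o(1)=o(1)$. The elements of $I$, followed by $v$, followed by the demand of the receiver with interfering set $e$, then form an acyclic subset of size $L+1$.
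\end{IEEEproof}

\begin{corollary}\label{cor:large}
Let $L=3$, let $T=n^{\alpha+o(1)}$ with $1<\alpha<4$, and let $\rho>c_3$ be constant. There is $\delta'>0$ such that whp ${\mathbb I}(n,T,\lambda)$ is rate $\frac13$ infeasible over every field, while its restriction to any set of at most $\delta'n$ messages is rate $\frac13$ feasible over all sufficiently large fields.
\end{corollary}
\begin{IEEEproof}
Infeasibility is Theorem \ref{thm:nec}. Lemma \ref{lem:blocks} and the estimates on trapped receivers hold for any bounded $\rho$, so whp no receiver is trapped. It is then enough to place each $S$ with $|S|\le\delta n/2$ at distinct points of the plane, so that the collinear triples are exactly those in blocks.

Call a block active if it has at least three vertices in $S$. We claim that some $v\in S$ lies in at most one active block. Otherwise there are $j\le|S|$ active blocks with at least $3j/2$ repeats: take all of them if there are at most $|S|$, and any $|S|$ of them if there are more. Splitting a merged block adds one edge and two repeats, so this contradicts Lemma \ref{lem:sparse}. Now place $S\setminus\{v\}$ by induction. Put $v$ at a general point of the line of its active block, or at a general point of the plane if it has none.
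\end{IEEEproof}

\begin{remark}
Take $L=3$, $\frac52<\alpha<4$ and any constant $\rho>0$. Whp all pairs of messages are in conflict, so no contraction in the sense of \cite{LaP} is possible. The Xtype-2 sets are the blocks, and linearly many messages lie in three of them. Thus the sufficient condition of \cite{LaP} does not apply at any constant load.
\end{remark}

\subsection{From a solution over a small field to a code}
Let $q$ be a prime power and let $\Omega$ be the set of points of the projective space of $\F_q^L$. Fix a representing vector for each point and each hyperplane.

\begin{definition}[Placements and stresses]
A \textit{placement} of $\Gamma$ is a map $x:[n]\to\Omega$ such that, for each edge $e$, the points $x_v$ with $v\in e$ lie on a hyperplane $\ell_e$, and any $d$ of them are independent. For $t\subseteq[n]$, a \textit{$t$-stress} is a family of scalars $\omega_{e,v}\in\F_q$, indexed by the pairs with $v\in e$, such that
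\[
\sum_{v\in e}\omega_{e,v}x_v=0\quad\text{for every edge }e,\qquad\qquad\sum_{e\ni v}\omega_{e,v}\ell_e=0\quad\text{for every }v\notin t .
\]
Its \textit{support} on $e$ is $\{v:\omega_{e,v}\ne0\}$. It \textit{uses} $e$ if this support is nonempty, in which case the support has size at least $L$.
\end{definition}

A \textit{loose cycle} consists of $j\ge2$ ordinary edges in cyclic order, with consecutive edges sharing one vertex and $j(L-1)$ vertices in total. For $j=2$, the two edges share two vertices. A \textit{leaf} of a family of sets is a vertex lying in exactly one of them.

\begin{definition}[Regular placement]
A placement is \textit{$\delta$-regular} if it satisfies the following.
\begin{enumerate}
\item[(R1)] For every $L$-set $t$, every $t$-stress uses fewer than $\delta n$ ordinary edges.
\item[(R2)] In every loose cycle with at most $L$ leaves, the leaves are placed at independent points.
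\end{enumerate}
\end{definition}
Condition (R2) concerns only $(L,j)=(3,2)$, $(3,3)$ and $(4,2)$. The following proposition is proved in Section \ref{sec:exist}.

\begin{proposition}\label{prop:exist}
Let $c<c_L$ and $\delta,\zeta>0$. For every sufficiently large fixed prime power $q$, and all large $n$, the hypergraph $\Gamma$ has a $\delta$-regular placement with probability at least $1-\zeta$.
\end{proposition}

\begin{IEEEproof}[Proof of Theorem \ref{thm:real}]
Take $\delta$ from Lemma \ref{lem:sparse} for $\Gamma$. Let $q$ be a large power of $p$, or a large prime in the case $\F=\mathbb C$. Since $\zeta$ in Proposition \ref{prop:exist} is arbitrary, it suffices to construct the vectors when $\Gamma$ satisfies Lemma \ref{lem:blocks} and has a $\frac\delta2$-regular placement $x$.

\textit{Step 1: There is no nonzero $t$-stress if $t$ is empty, or if $t$ is an $L$-set that is dependent under $x$ and lies in no block.}

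Suppose there is one. By (R1) it uses at most $\delta n$ edges. Take a connected component of its family of nonempty supports, with $j$ supports and $R$ repeats. Every leaf belongs to $t$, because $\ell_e\ne0$. There are at least $jL-2R$ leaves, and $R\le(1+\frac1{4L})j$ by Lemma \ref{lem:sparse}. Hence $j<2L$, and so $R\le j$. In particular there is a leaf, and $t$ is not empty. By connectedness, $R\ge j-1$.

If $R=j-1$, there are at least $j(L-2)+2$ leaves. So $j=1$ and $t$ lies in an edge, which was excluded.

If $R=j$, then $j\ge2$ and $j(L-2)\le L$. By Lemma \ref{lem:blocks}(a), the supports are whole ordinary edges. They cannot form a loose cycle with $L$ leaves, since $t$ would then be independent by (R2). What remains is $L=3$, with two edges $e=\{a,b,y\}$ and $e'=\{a,b,y'\}$, and possibly a third edge meeting their union in one vertex. Without a third edge, $t$ contains $y$ and $y'$ and lies in no block, so $a,b\notin t$. A third edge must be attached at $y$ or $y'$, as otherwise there are four leaves. Then $t$ is the set of leaves, and again $a,b\notin t$. In both cases $\ell_e=\ell_{e'}$, so the vertex equations give $\omega_{e,a}+\omega_{e',a}=\omega_{e,b}+\omega_{e',b}=0$. Adding the two edge equations yields $\omega_{e,y}x_y+\omega_{e',y'}x_{y'}=0$, contradicting (R2).

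\textit{Step 2: Deformation.}

Consider the equations $\langle h_e,V_v\rangle=0$ for $v\in e$, in unknown vectors $h_e$ and $V_v$. They have the solution $h_e=\ell_e$, $V_v=x_v$. At this solution, the $t$-stresses are precisely the coefficient vectors of those combinations of rows of the Jacobian that vanish outside the coordinates of $V_v$, $v\in t$. By Step 1 the Jacobian has full row rank. Choose a nonsingular maximal minor, and add an indeterminate $u_i$ to each coordinate outside it. Hensel's lemma gives a solution $(h(u),V(u))$ over $\F_q[[u]]$ with constant term $(\ell,x)$. Its linear terms parametrize the kernel of the Jacobian.

Let $t$ be an $L$-set in no block. If $t$ is independent under $x$, then $\det(V_v(u))_{v\in t}$ has a nonzero constant term. Otherwise, by Step 1, no nonzero linear form in the $L^2$ coordinates belonging to $t$ vanishes on the kernel. The corresponding $L^2$ power series have independent linear terms, so they are algebraically independent, and the determinant is again nonzero.

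By Lemma \ref{lem:blocks}(c), each $d$-set extends to an $L$-set in no block. Hence any $d$ of the vectors $V_v(u)$ are independent. Each edge lies on a hyperplane, and therefore so does each merged block.

We have thus met all the requirements over the fraction field of $\F_q[[u]]$. They are given by finitely many polynomial equations and inequations with integer coefficients. By the Nullstellensatz they can be met over $\overline{\F}_p$, and hence over a finite field. For $\F=\mathbb C$, apply Hensel's lemma over ${\mathbb Z}_q[[u]]$, where ${\mathbb Z}_q$ denotes the $q$-adic integers. This solution reduces modulo $q$ to the previous one, so the same determinants are nonzero, and the Nullstellensatz applies in characteristic zero.
\end{IEEEproof}

\section{Existence of Regular Placements}\label{sec:exist}
In this section we prove Proposition \ref{prop:exist}. Put $N=|\Omega|\le2q^d$. Each hyperplane has $N'=(q^d-1)/(q-1)\ge q^{d-1}$ points, and each point lies on $N'$ hyperplanes. We always fix $q$ first and then let $n\to\infty$. The letter $C$ denotes constants depending only on $L$.

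Regularity is inherited by subhypergraphs. We may therefore add fewer than $N$ vertices, increase $c$ slightly and halve $\delta$, and so assume that $N$ divides $n$ and that there are exactly $m=\lfloor cn\rfloor$ ordinary edges. Indeed, the edges avoiding the new vertices are independent and uniform on the old ones, and whp there are enough of them. Take $\eps$ from Lemma \ref{lem:slack}; it does not depend on $q$. Fix the large edges, subject to Lemma \ref{lem:blocks}(b), and let $B$ be their union. From now on $\nu$ and $\cE_\eps$ refer to ordinary edges only.

\subsection{The planted model}
Call $x:[n]\to\Omega$ \textit{balanced} if it takes each value $n/N$ times. We define a distribution $\pi$ on balanced maps that place all large edges correctly.

For $q\ge k$, a hyperplane contains $k$ points of which any $d$ are independent, for instance points of a moment curve. So each tree of large edges has a placement, built one edge at a time. Fix one for each tree, and move it by an independent uniform element of $PGL_L(\F_q)$. Next, identify $\Omega$ with the integers modulo $N$. Give each $v\in B$ its own $N-1$ companions outside $B$, and place them at $x_v+1,\ldots,x_v+N-1$. On the remaining $n-N|B|$ vertices use an independent uniform balanced map.

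A \textit{circuit} is an ordered $L$-tuple of points on a hyperplane, any $d$ of which are independent. Let $w:\Omega^L\to\mathbb R$ be the indicator of circuits, scaled to have mean $1$. We regard ordinary edges as tuples $e\in[n]^L$, and write $x_e$ for the corresponding tuple of points. We use two models.
\begin{itemize}
\item Under $\PP$, the edges $e_1,\ldots,e_m$ are independent and uniform in $[n]^L$.
\item Under $\QQ$, we draw $x\sim\pi$, and then draw the edges independently, each tuple $e$ having probability $w(x_e)/n^L$.
\end{itemize}
Let $G_j$ consist of the first $j$ edges. Its density under $\QQ$ relative to $\PP$ is
\[
Z_j=\E_{x\sim\pi}\prod_{i\le j}w(x_{e_i}).
\]

\subsection{The second moment}
For balanced $x,x'$, define the \textit{overlap} $f:\Omega^2\to[0,N]$ by
\[
f(z,z')=\frac{N^2}{n}\,\big|\{v:(x_v,x'_v)=(z,z')\}\big| .
\]
All its rows and columns have mean $1$. With $\varphi(s)=s\log s-s+1$, put $D=D(f)=\E\varphi(f)$ and $\chi=\|f-1\|$.

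Given $A\ge8$, call $v$ \textit{heavy} if $f(x_v,x'_v)>A$. Put $b_v=f(x_v,x'_v)^{1/d}$ if $v$ is heavy, and $b_v=1$ otherwise. Let $b(e)=\min_{v\in e}b_v$. The next lemma says that, on average, correlation between $x$ and $x'$ helps an edge by hardly more than the factor $b(e)$. Inequality (\ref{eq:hall}) will then let us charge these factors to the vertices.

\begin{lemma}\label{lem:edge}
There is $C_A$, depending only on $A$ and $L$, such that for large $q$, all balanced $x,x'$, and uniform $e\in[n]^L$,
\[
\E_e\,\frac{w(x_e)w(x'_e)}{b(e)}\le1+\Big(\frac{C}{\log A}+\frac{C_A}{\log q}\Big)D .
\]
\end{lemma}
\begin{IEEEproof}
Let $\mu=\E f\one_{f>A}$. We have $\varphi(s)\ge\frac12s\log A$ for $s>A$, and $(s-1)^2\le C\frac N{\log N}\varphi(s)$ on $[0,N]$. Hence
\begin{equation}\label{eq:elem}
\mu\le\frac{2D}{\log A},\qquad\qquad\frac{\chi^2}{q^d}\le\frac{CD}{\log q}.
\end{equation}

Let $P$ send a function on points to its averages over hyperplanes. Two distinct points lie on $N'-q^{d-1}$ common hyperplanes. So for $g$ of mean zero, $\|Pg\|^2=q^{d-1}\|g\|^2/N'^2\le q^{1-d}\|g\|^2$. For $\cP=P\otimes P$ it follows that
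\begin{equation}\label{eq:spec}
\|\cP g\|^2\le\|g\|^2/q\ \ \text{if }\E g=0,\qquad\quad\|\cP g\|\le q^{1-d}\|g\|\ \ \text{if all row and column means of $g$ are }0 .
\end{equation}
In particular, $F=\cP f$ satisfies $\|F-1\|\le q^{1-d}\chi$. Also $F\le N/N'\le2q$, since each row of $f$ sums to $N$.

For functions $g_1,\ldots,g_L$ on $\Omega^2$ put
\[
K_w(g_1,\ldots,g_L)=\E_{z,z'\in\Omega^L}\ w(z)w(z')\prod_ig_i(z_i,z'_i).
\]
Let $w_0$ be the density of $L$ independent uniform points on a uniform hyperplane. These points form a circuit with probability at least $1-C/q$. Thus $w\le2w_0$ and $\E|w-w_0|\le C/q$. Moreover, $K_{w_0}(g_1,\ldots,g_L)=\E\prod_i\cP g_i$. We consider two kinds of edges.

\textit{(i) Edges with no heavy vertex.} Put $g=f\one_{f\le A}-1$. Then $|g|\le A$, $\E g=-\mu$ and $\|g\|^2\le C_AD$. These edges contribute $K_w(1+g,\ldots,1+g)$. On expanding, the constant term is $1$, and the terms with one $g$ are nonpositive.

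Consider a term with $j\ge2$ copies of $g$. The function $|w(z)w(z')-w_0(z)w_0(z')|$ has mean at most $C/q$. It is invariant under $PGL_L\times PGL_L$, so its marginal on each pair $(z_i,z'_i)$ is constant. Bound the product of two copies of $g$ by the mean of their squares, and the other copies by $A$. This shows that replacing $w$ by $w_0$ changes the term by at most $C_A\|g\|^2/q$. After the replacement, the term is $\E(\cP g)^j$. Write $\cP g=-\mu+\cP(g+\mu)$. Since $\mu\le1$, (\ref{eq:spec}) bounds this term by $C\mu+C_A\|g\|^2/q$. The total contribution is thus at most $1+C\mu+C_AD/q$.

\textit{(ii) Edges with a heavy vertex.} Such an edge has two different positions, one attaining the minimum $b(e)$ and the other heavy. Put $h_1=f^{1-1/d}\one_{f>A}$ and $h=f\one_{f\le A}+h_1\le f$. The contribution is at most
\[
4L^2\,\E\big[\cP(f\one_{f>A})\cdot\cP h\cdot F^{L-2}\big].
\]
The part where $F\le2$ is at most $C\mu$.

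For the rest, let $h_0$ be the orthogonal projection of $h_1$ onto the functions with zero row and column means. The row and column means of $h_1$ lie in $[0,1]$, so $h\le A+2+h_0$. Also
\[
\|h_0\|^2\le\|h_1\|^2\le N^{1-2/d}\mu\le2q^{d-2}\mu .
\]
Where $F>2$, the integrand is at most $F^d(A+2+|\cP h_0|)$, and $F\le\min\{2|F-1|,2q\}$. By the Cauchy--Schwarz inequality and (\ref{eq:spec}), this part is at most
\[
C\big(Aq^{d-2}\|F-1\|^2+q^{d-1}\|F-1\|\,\|\cP h_0\|\big)\le C\Big(\frac{A\chi^2}{q^d}+\frac{\chi\sqrt\mu}{q^{d/2}}\Big)\le C\mu+\frac{C_A\chi^2}{q^d}.
\]
Adding (i) and (ii) and using (\ref{eq:elem}) proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:overlap}
Let $x,x'\sim\pi$ be independent. Then $n\chi^2$ converges in distribution to a chi-square variable with $(N-1)^2$ degrees of freedom, and $\E\exp(\kappa nD)$ is bounded as $n\to\infty$ for each $\kappa\in(0,1)$.
\end{lemma}
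\begin{IEEEproof}
Constants in this proof may depend on $q$. Suppose first that $B$ is empty. The table of counts $n_{zz'}=nf(z,z')/N^2$ has probability $((n/N)!)^{2N}/(n!\prod n_{zz'}!)$. The first claim is then Pearson's classical limit theorem for tables with fixed margins.

By Stirling's formula, this probability is $O(n^{-(N-1)^2/2})\exp(-nD)$ when $\min f\ge\frac12$. The tables lie in a translate of a lattice of dimension $(N-1)^2$, and $D=\Omega(\chi^2)$. So these tables contribute a bounded Gaussian sum to $\E\exp(\kappa nD)$. Each of the $n^{O(1)}$ other tables has probability at most $n^{O(1)}\exp(-nD)$ and has $D\ge\varphi(\frac12)/N^2$. Together they contribute $o(1)$.

In general, let $\beta=N|B|/n=o(1)$. Let $f_0$ be the overlap on the $(1-\beta)n$ vertices outside $B$ and its companions, and put $f'=(1-\beta)f_0+\beta$. Each entry of $n(f-f')$ is a sum of $o(n)$ independent, bounded, centered terms, one for each tree, and these are independent of $f_0$. By Hoeffding's inequality,
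\[
\Pr\big(n\|f-f'\|^2>s\big)\le2N^2\exp(-M_ns)\quad\text{for all }s>0,\qquad\text{where }M_n\to\infty .
\]
This transfers the first claim from $f_0$ to $f$.

For each $\theta>0$ there is $M$ such that $\varphi(s)\le(1+\theta)\varphi(s')+M(s-s')^2$ on $[0,N]^2$. This follows from Taylor's formula near $(1,1)$ and from compactness elsewhere. By convexity, $D(f')\le(1-\beta)D(f_0)$. Therefore
\[
nD(f)\le(1+\theta)(1-\beta)nD(f_0)+Mn\|f-f'\|^2 .
\]
Choosing $\theta$ with $\kappa(1+\theta)<1$ gives the second claim.
\end{IEEEproof}

\begin{lemma}\label{lem:second}
For large $q$, the quantity $\E_\PP[Z_j^2\one_{G_j\in\cE_\eps}]$ is bounded as $n\to\infty$, uniformly in $j\le m$. Moreover,
\[
\limsup_{q\to\infty}\ \limsup_{n\to\infty}\ \E_\PP\big[Z_m^2\one_{G_m\in\cE_\eps}\big]\le\exp\Big(c\binom L2\Big).
\]
\end{lemma}
\begin{IEEEproof}
Fix balanced $x,x'$. For $s>A$ we have $\varphi(s)\ge(1-\frac1{\log A})s\log s$. So if $G_j\in\cE_\eps$, then (\ref{eq:hall}) gives
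\[
\sum_{i\le j}\log b(e_i)\le\Big(1-\frac\eps d\Big)\,n\,\E\big[\one_{f>A}\,f\log f\big]\le\frac{1-\eps/d}{1-1/\log A}\,nD .
\]
Take out the factor $\prod_ib(e_i)$ using this bound, drop the indicator, and apply Lemma \ref{lem:edge} to each of the $j\le dn$ independent edges. If first $A$ and then $q$ are large, we obtain
\begin{equation}\label{eq:kappa}
\E_\PP\Big[\one_{G_j\in\cE_\eps}\prod_{i\le j}w(x_{e_i})w(x'_{e_i})\Big]\le\exp(\kappa nD)\qquad\text{for some }\kappa<1 .
\end{equation}
Averaging over $x,x'\sim\pi$ and using Lemma \ref{lem:overlap} proves the first claim. The same lemma, with a slightly larger $\kappa$, shows that the left side of (\ref{eq:kappa}) is uniformly integrable.

For $j=m$, this left side is also at most $K_w(f,\ldots,f)^m$. Two points of a uniform circuit form a uniform pair of distinct points. Averaging over the points distinct from a given point multiplies a function of mean zero by $-1/(N-1)$. Expanding in $f-1$ therefore gives
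\[
K_w(f,\ldots,f)=1+\binom L2\frac{\chi^2}{(N-1)^2}+O_q(\chi^3).
\]
By Lemma \ref{lem:overlap} and uniform integrability, the limit superior in $n$ is at most
\[
\Big(1-\frac{2c\binom L2}{(N-1)^2}\Big)^{-(N-1)^2/2},
\]
which tends to $\exp(c\binom L2)$ as $q\to\infty$.
\end{IEEEproof}

\subsection{The planted placement is regular}
\begin{lemma}\label{lem:planted}
For large $q$, we have $\QQ(G_m\in\cE_\eps)\to1$.
\end{lemma}
\begin{IEEEproof}
The density $Z_j$ vanishes if some edge repeats a vertex. Conditioned on this not happening, $G_j$ is distributed under $\PP$ as $G(n,j)$. By the Cauchy--Schwarz inequality and Lemmas \ref{lem:slack} and \ref{lem:second},
\[
\QQ(G_j\in\cE_\eps\setminus\cE_{2\eps})^2\le\E_\PP[Z_j^2\one_{G_j\in\cE_\eps}]\cdot\Pr\big(G(n,m)\notin\cE_{2\eps}\big)=o(1),
\]
uniformly in $j\le m$. So whp only $o(n)$ indices $j$ have $G_j\in\cE_\eps\setminus\cE_{2\eps}$.

Lemma \ref{lem:sparse} applies under $\QQ$ with constants depending on $q$. Thus, for some $\delta_q>0$, whp all sets of size at most $\delta_qn$ have $\nu(S)\le|S|$. Let $\Phi_j=\max_S\big(\nu(S)-(d-2\eps)|S|\big)$, computed in $G_j$. Then $G_j\notin\cE_\eps$ implies $\Phi_j>\eps\delta_qn$. Now $\Phi_0=0$, and $\Phi_j$ increases by at most $1$ in each step. If $G_m\notin\cE_\eps$, at least $\eps\delta_qn-1$ indices therefore have $0<\Phi_j\le\eps\delta_qn$. All of these have $G_j\in\cE_\eps\setminus\cE_{2\eps}$, so this event has probability $o(1)$.
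\end{IEEEproof}

\begin{lemma}\label{lem:stress}
For large $q$, the $\QQ$-probability that $G_m\in\cE_\eps$ and that $x$ violates (R1) tends to $0$.
\end{lemma}
\begin{IEEEproof}
Condition on $x$. The edges can be generated in two stages. First, each edge receives a uniform circuit $(z_1,\ldots,z_L)$, with hyperplane $\ell_e$. Second, each \textit{half-edge} $(e,i)$ is attached independently to one of the $n/N$ vertices placed at $z_i$.

Each pair $(z_i,\ell_e)$ is uniform among the $NN'$ incident point--hyperplane pairs. So whp each such pair is carried by at most $C_0n/(NN')$ half-edges, where $C_0=2Ld$. Fix a first stage with this property.

\textit{Weights.} A circuit has a unique linear relation up to scaling, and all its coefficients are nonzero. On the ordinary edges, a stress is therefore described by the set $U$ of edges used and by one scalar per edge, $\omega\in(\F_q^*)^U$. These data give each half-edge $h=(e,i)$ of $U$ a nonzero \textit{force} $\omega_{e,i}\ell_e$ and a \textit{type} $y_h=(z_i,\omega_{e,i}\ell_e)$. At each vertex outside $B\cup t$ the forces must sum to zero.

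Let $n_y$ be the number of half-edges of type $y$. There are only polynomially many possible tables $(n_y)$. Given the table, put
\[
\tau(y)=\frac1{C_0+1}\max\Big\{\frac{n_yNN'}{n},\ \frac1q\Big\},\qquad\tau_h=\tau(y_h),\qquad\Pi(\omega)=\prod_{e\in U}\max_{h\in e}\tau_h .
\]
The sum of $\tau$ over the $q-1$ types belonging to one point--hyperplane pair is at most $1$. Bounding each maximum by a sum, we get, for fixed $U$ and a fixed table,
\begin{equation}\label{eq:kraft}
\sum_\omega\Pi(\omega)\le L^{|U|}.
\end{equation}

\textit{Leaders.} Fix $t$, $U$ and $\omega$, with $|U|\ge\delta n$. Suppose that the second stage gives $G_m\in\cE_\eps$, and that the forces cancel outside $B\cup t$. At each vertex outside $B\cup t$ that receives a half-edge of $U$, choose one such half-edge with the smallest $\tau_h$ and call it the \textit{leader}. Let $H$ be the set of leaders.

Apply (\ref{eq:hall}) with $\sigma_v=\log(1/\tau_h)$ if $v$ has leader $h$, with $\sigma_v=\log((C_0+1)q)$ on $B\cup t$, and with $\sigma_v=0$ elsewhere. Note also that $|U|\le d(|H|+|B\cup t|)$. Since $|B\cup t|=o(n)$, we obtain
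\begin{equation}\label{eq:leaders}
1\le\exp(o(n))\,\Pi(\omega)\prod_{h\in H}\tau_h^{-(d-\eps)},\qquad\qquad|H|\ge\frac{\delta n}{2d}.
\end{equation}
These two conditions involve only $U$, $\omega$ and $H$.

\textit{Probability of cancellation.} Fix $H$ satisfying (\ref{eq:leaders}), and attach all the other half-edges first. The vertices outside $B\cup t$ at which the forces do not yet cancel must be exactly those that receive a leader. Each of them prescribes the type of its leader. If $k_y\le n_y$ leaders have type $y$, the probability of success is at most
\[
\prod_yk_y!\,(N/n)^{k_y}\le\prod_{h\in H}\frac{n_{y_h}N}{n}\le\prod_{h\in H}\frac{(C_0+1)\tau_h}{N'} .
\]
Multiply by the first inequality in (\ref{eq:leaders}), and use $\tau_h\ge1/((C_0+1)q)$, $d-1-\eps>0$ and $N'\ge q^{d-1}$. The probability is then at most
\[
\exp(o(n))\,\Pi(\omega)\,\big((C_0+1)^dq^{-\eps}\big)^{|H|}.
\]
Finally, sum over the at most $2^{Lm}$ sets $H$, over $\omega$ using (\ref{eq:kraft}), and over the tables, $U$ and $t$. For large $q$ the result is at most
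\[
\exp(o(n))\,(2^{L+1}L)^m\big((C_0+1)^dq^{-\eps}\big)^{\delta n/(2d)} .
\]
As $\eps$ and $\delta$ do not depend on $q$, this tends to $0$ when $q$ is large.
\end{IEEEproof}

\begin{lemma}\label{lem:cycles}
The $\QQ$-probability that $x$ violates (R2) is at most $C/q$.
\end{lemma}
\begin{IEEEproof}
There are at most $Cn^j$ choices of $j\le3$ edges and of the positions at which they meet. Sum over the vertices of the cycle, using that $x$ is balanced. Each choice then gives a violating loose cycle with probability at most $Cn^{-j}$ times the probability that the leaves are dependent in the following experiment: choose $j$ uniform distinct junction points, and complete each consecutive pair independently to a uniform circuit.

If $L=3$ and $j=2$, the two leaves coincide with probability $1/(q-1)$. If $L=j=3$, the junctions form a triangle with probability $1-O(1/q)$. The third leaf then lies on the line through the other two with probability at most $1/(q-1)$. If $L=4$ and $j=2$, the two planes differ with probability $1-O(1/q)$. The lines through the two pairs of leaves meet the line through the junctions at independent points, each uniform among $q-1$ possibilities. When both the planes and these points differ, the two lines are skew.
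\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:exist}]
Let
\[
Y=\one_{G_m\in\cE_\eps}\ \E_{x\sim\pi}\Big[\one_{x\text{ is a $\delta$-regular placement}}\prod_{i\le m}w(x_{e_i})\Big].
\]
Then $\E_\PP Y$ is the $\QQ$-probability that $G_m\in\cE_\eps$ and $x$ is $\delta$-regular. By Lemmas \ref{lem:planted}--\ref{lem:cycles}, it is at least $1-C/q-o(1)$. Also $0\le Y\le Z_m\one_{G_m\in\cE_\eps}$. By Lemma \ref{lem:second}, for large $q$ and then large $n$,
\[
\PP(Y>0)\ge\frac{(\E_\PP Y)^2}{\E_\PP Y^2}\ge\Big(1-\frac\zeta2\Big)\exp\Big(-c\binom L2\Big).
\]
If $Y>0$, then no edge repeats a vertex. The latter event has probability tending to $\exp(-c\binom L2)$, and conditioned on it the edges form $G(n,m)$. Hence a $\delta$-regular placement exists with probability at least $1-\zeta$.
\end{IEEEproof}

\begin{remark}
All our results concern scalar linear codes, and Theorem \ref{thm:nec} makes no claim about vector linear or nonlinear codes. The unicast regime $T=n$ and the critical window $\rho=c_L+o(1)$ are not covered. The proof of Theorem \ref{thm:suff} gives no efficient construction and no useful bound on the field size. We do not know whether rate $\frac13$ codes can be found in polynomial time for loads between $1.55\ldots$ and $1.9764\ldots$.
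\end{remark}

\end{document}
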